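# THE KOLMOGOROV THEOREM UNDER $k$-WISE INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Doob's[1] derivation of Kolmogorov's theorem uses the independence of the sample twice. It computes two moments of the empirical process, for which independence in pairs is enough, and it applies the central limit theorem to the finite dimensional distributions. The process is then replaced by its Gaussian limit, a step which Donsker[2] justified for mutually independent samples. This paper determines how far mutual independence can be relaxed to *$k$-wise independence*, the condition that every set of at most $k$ observations be mutually independent. The common distribution function is assumed continuous throughout, and $D_n$ is Kolmogorov's statistic.

The main result is that the worst error has the exact order $k^{-1/2}$. For every $n$ and $k$, the distribution function of $n^{1/2}D_n$ is uniformly within $Ck^{-1/2}$ of its value under mutual independence. At each level $\lambda>0$, errors of size $c(\lambda)k^{-1/2}$ and of either sign occur once $n$ is large, depending on $k$ and $\lambda$.

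For $k=2$ and $k=3$ even the normalization fails: the largest possible expectation of $n^{1/2}D_n$ is $(2\pi)^{-1}\log n+O(1)$. Moreover there is a stationary ergodic 3-wise independent sequence which satisfies both of Doob's premises, but for which $n^{1/2}D_n$ grows like $\log n$.

The closest earlier work known to me is the following. For the majority of $k$-wise independent signs, Benjamini, Gurel-Gurevich and Peled[3] placed the worst error between multiples of $(k\log k)^{-1/2}$ and $k^{-1/2}$. There are upper bounds for general half spaces and for their intersections.[4] The latter depend polynomially on the number of half spaces, and so lead for $D_n$ to a smaller power of $1/k$. We find that all the inequalities defining $D_n$ cost no more, in order of magnitude, than a single one. The proof combines the Fourier smoothing of Kane, Nelson and Woodruff[5] with a bisection search like those used to locate a Brownian maximum.[6]

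Narayanan[7] showed that a walk with pairwise or 3-wise independent steps can have expected maximum of the Rademacher–Menshov order $n^{1/2}\log n$. We borrow his device of rotating a harmonic profile at random and then correcting the covariances. The sharp constant, the matching of the non-zero third moments of a sample, and the stationary example require further constructions. Bradley and Pruss[8] used nested blocks to build stationary $k$-wise independent sequences which violate the central limit theorem. In our example that theorem has to be preserved.

Four auxiliary lemmas are proved in the Appendix.

[1] *Annals of Math. Stat.*, Vol. 20 (1949), pp. 393–403.

[2] *Annals of Math. Stat.*, Vol. 23 (1952), pp. 277–281.

[3] arXiv:1201.3261, Theorem 10.

[4] Diakonikolas, Gopalan, Jaiswal, Servedio and Viola, *SIAM J. Comput.*, Vol. 39 (2010); Diakonikolas, Kane and Nelson, arXiv:0911.3389; Gopalan, O'Donnell, Wu and Zuckerman, *Proc. CCC*, 2010.

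[5] *Proc. SODA*, 2010.

[6] Calvin, Hefter and Herzwurm, *J. Complexity*, Vol. 39 (2017); Grill, Valko and Munos, *Proc. NeurIPS*, 2018.

[7] arXiv:1807.04910; for triples, *Random Structures and Algorithms*, Vol. 61 (2022).

[8] arXiv:0810.1707.

**2. The problem.** By the probability integral transformation we may take each of $x_1,\dots,x_n$ uniform on $(0,1)$. Let $\nu_n(t)$ count the observations not exceeding $t$, and put

$$x_n(t)=n^{-1/2}[\nu_n(t)-nt],\qquad \|f\|=\underset{0\le t\le1}{\text{L.U.B.}}\,|f(t)|,\qquad n^{1/2}D_n=\|x_n\|.$$

For a mutually independent sample we write $y_n$ in place of $x_n$, and set $K_n(\lambda)=Pr\{\|y_n\|\le\lambda\}$. Let $x(t)$ be the Brownian bridge. Kolmogorov's theorem states that $K_n(\lambda)\to Pr\{\|x\|\le\lambda\}$.

The letters $C,c$ denote positive absolute constants, and $R$ denotes a random variable with $E\{R^2\}\le C$. All three may change from one occurrence to the next. Since $\nu_n$ is monotone,

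$$x_n(s)-n^{1/2}h\le x_n(t)\le x_n(s+h)+n^{1/2}h,\qquad s\le t\le s+h.\tag{2.1}$$

Two further facts will be used repeatedly.

(a) Under $k$-wise independence, a polynomial of degree at most $k$ in finitely many values of $x_n$ has the same expectation as for $y_n$. Indeed each term of its expansion involves at most $k$ observations.

(b) Divide $(0,1]$ into $m$ equal cells, and let $(N_1,\dots,N_m)$ be random non-negative integers with sum $n$. Form a sample by choosing uniformly among the assignments of indices to cells having these counts, and then placing the observations independently and uniformly in their cells. Multinomial counts give a mutually independent sample. Given the counts, the probability that $k$ specified observations fall in specified cells is a polynomial of degree $k$ in the counts. Hence *the sample is $k$-wise independent if the counts have the multinomial moments up to order $k$*.

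We ask how far the distribution of $\|x_n\|$ can be from $K_n$ when only $k$-wise independence is assumed.

**3. Derivation of the upper bound.**

THEOREM 1. *For all $n$ and $k$, every $k$-wise independent sample, and every $\lambda$,*

$$|Pr\{n^{1/2}D_n\le\lambda\}-K_n(\lambda)|\le Ck^{-1/2}.$$

We may suppose that $k$ is large and $n\ge k$. We shall decide whether $\|f\|\le\lambda$ by taking noisy readings of $f$. The noise is chosen so that the outcome can hardly distinguish $x_n$ from $y_n$.

Let $J$ be the largest integer with $2^J\le c_1k$, where $c_1\le1$ is a small constant fixed below. For $0\le j\le J$ put

$$\epsilon=2^{-J/2},\qquad a_j=2^{(J-j)/8},\qquad \delta_j=2^{-j/2}=\epsilon a_j^4,\qquad w_j=a_j\delta_j=\epsilon a_j^5 .$$

An interval of *rank* $j$ is a closed dyadic subinterval $I=[s_I,t_I]$ of $[0,1]$ of length $2^{-j}$. Let $d_I$ be the value of $f$ at its midpoint minus the mean of the values at its ends. Choose $L$ with $n\le2^L<2n$, and for $I$ of rank $j\le J$ define

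$$z_I=\frac{f(t_I)-f(s_I)}{\delta_j},\qquad Q_I=1+z_I^{10}+\delta_j^{-10}\sum_{l=0}^{L-j-1}2^l\sum_{\substack{I'\subset I\\ \text{rank } j+l}}d_{I'}^{10}.$$

LEMMA 1. *If $f$ is a sample function of $x_n$, then*

$$|f(t)-f(s_I)|\le C\delta_jQ_I^{1/10},\qquad t\in I.\tag{3.1}$$

*Let $f=y_n$, and let $E_j$ denote expectation given the values of $y_n$ at the multiples of $2^{-j}$. Then*

$$E\{Q_I^2\}\le C,\qquad E_j\{Q_I\}\le C(1+z_I^{10}),\tag{3.2}$$

*and if $j<J$ and $I',I''$ are the halves of $I$,*

$$E_j\{z_{I'}^{10}+z_{I''}^{10}\}\le\tfrac18z_I^{10}+C.\tag{3.3}$$

A function $\Phi$ of finitely many values of $f$ has *bandwidth* $\Omega$ if it is the Fourier transform of a finite complex measure carried by the set $\sum|\theta_i|\le\Omega$.

LEMMA 2. *There is a constant $c_0>0$ with the following property. Let $n\ge k\ge20$, let $0\le\Phi\le1$ have bandwidth $c_0k^{1/2}$, and let $Q$ be a polynomial of degree at most $10$ in finitely many values of $f$. Then under $k$-wise independence*

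$$|E\{\Phi(x_n)Q(x_n)\}-E\{\Phi(y_n)Q(y_n)\}|\le C2^{-k/2}E\{Q(y_n)^2\}^{1/2}.$$

LEMMA 3. *There is a constant $C_0$ with the following property. Let $n2^{-j}\ge C_0$, $a\ge1$, $u=a2^{-j/2}$ and $M\ge0$. For every $\lambda$, the probability that $\|y_n\|\le\lambda+u$, while more than $M$ intervals of rank $j$ contain points where $|y_n|>\lambda-u$, is at most $Cue^{-cM/a^2}$.*

*The search.* Let the variables $\xi_I$ be independent of each other and of the sample, with density proportional to $y^{-12}\sin^{12}(y/12)$. Their tenth moment is finite, and their characteristic function vanishes outside $[-1,1]$.

Begin with the list $\mathcal L_0=\{[0,1]\}$. At stage $j$ take the reading $|f(s_I)+\delta_j\xi_I|$ for each $I\in\mathcal L_j$, and apply these rules in order.

(i) If a reading exceeds $\lambda+w_j$, stop with the verdict "above".

(ii) Retain the intervals whose readings exceed $\lambda-w_j$. If there are none, stop with the verdict "below".

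(iii) If $j=J$, or if more than $a_j^3$ intervals are retained, stop without a verdict.

(iv) Let $\mathcal L_{j+1}$ consist of the halves of the retained intervals.

The lists after a stop are empty. Thus $|\mathcal L_j|\le3a_j^3$ always.

A history of the search specifies in which of three ranges each reading fell. There are finitely many histories. Given $f$, the probability of one is a product with a factor for each listed interval. This factor is a linear combination of $1$ and of functions $Pr\{|f(s_I)+\delta_j\xi_I|\le b\}$, so it has bandwidth $1/\delta_j$. Bandwidths add under multiplication. Hence the probability of any set of histories, as a function of $f$, has bandwidth

$$\sum_j3a_j^3/\delta_j=3\epsilon^{-1}\sum_ja_j^{-1}\le40/\epsilon .$$

Fix $c_1$ so small that $40/\epsilon\le c_0k^{1/2}$ and $n2^{-J}\ge C_0$. Then Lemmas 2 and 3 apply, and $\epsilon$ is of order $k^{-1/2}$.

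Call $I$, of rank $j$, *faulty* if $|f(t)-f(s_I)-\delta_j\xi_I|>w_j$ for some $t\in I$. If no listed interval is faulty, then $|f|\le\lambda$ on every discarded interval, and any verdict is correct. Thus for $f=x_n$ or $y_n$,

$$|Pr\{\|f\|\le\lambda\}-Pr\{\text{below}\}|\le Pr\{\text{no verdict}\}+Pr\{\text{a listed interval is faulty}\}.\tag{3.4}$$

Let $\Phi_I(f)$ be the probability, given $f$, that $I$ is listed. It depends only on values of $f$ at multiples of $2^{-j}$. The variable $\xi_I$ plays no part in deciding whether $I$ is listed, so (3.1) and Markov's inequality give

$$Pr\{I\text{ listed and faulty}\mid f\}\le Ca_j^{-10}\Phi_I(f)Q_I(f).\tag{3.5}$$

*The independent sample.* Take $f=y_n$. Let $\beta_j$ be the probability that some listed interval of rank at most $j$ is faulty, and put

$$V_j=E\Big\{\sum_{I\in\mathcal L_j}(1+z_I^{10})\Big\},\qquad v_j=\frac{V_j}{\epsilon a_j^8}.$$

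By (3.5) and (3.2),

$$\beta_j\le C\sum_{i\le j}a_i^{-10}\sum_{\text{rank }I=i}E\{\Phi_IQ_I\}\le C\epsilon\sum_{i\le j}a_i^{-2}v_i\le C\epsilon\max_{i\le j}v_i.\tag{3.6}$$

Suppose that stage $j$ is carried out and gives no verdict, and that no interval listed so far is faulty. Then $\|f\|\le\lambda+2w_j$, at least one interval is retained, and $|f(s_I)|>\lambda-2w_j$ for each retained $I$. By Lemma 3 with $a=2a_j$ and $M=0$, this event has probability at most $Cw_j$. With $M=a_j^3$, the part of it on which more than $a_j^3$ intervals are retained has probability at most $Cw_je^{-ca_j}$. Since $w_{j-1}\le2w_j$ and $w_0\ge1$, it follows that

$$E\{|\mathcal L_j|\}\le Ca_j^3(w_j+\beta_j),\tag{3.7}$$

$$Pr\{\text{no verdict}\}\le\beta_J+Cw_J+C\epsilon\sum_ja_j^5e^{-ca_j}\le\beta_J+C\epsilon.\tag{3.8}$$

By (3.3), $V_{j+1}\le V_j/8+CE\{|\mathcal L_j|\}$. Using (3.6), (3.7) and $a_j^8=2a_{j+1}^8$, we obtain, with an absolute constant $A$,

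$$v_{j+1}\le\tfrac14v_j+A+Aa_j^{-5}\max_{i\le j}v_i,\qquad v_0=\epsilon .$$

The quantity $\max(2A,v_0,\dots,v_j)$ therefore grows by a factor of at most $1+Aa_j^{-5}$ when $j$ is increased by one. As $\sum a_j^{-5}\le C$, all the $v_j$ are at most $C$. Every member of (3.6) and (3.8) is thus at most $C\epsilon$, and so is the right side of (3.4).

*The $k$-wise independent sample.* Apply Lemma 2 to each of the fewer than $2^{J+1}$ products $\Phi_IQ_I$. By (3.2), (3.5) and the bound just found for (3.6), the probability for $x_n$ that a listed interval is faulty is at most $C\epsilon+Ck2^{-k/2}$. By Lemma 2 with $Q=1$, the probabilities of "below" and of no verdict are each within $C2^{-k/2}$ of those for $y_n$. Applying (3.4) to both processes proves Theorem 1.

**4. The lower bound.**

THEOREM 2. *For each $\lambda>0$ there is a $c(\lambda)>0$ with the following property. For every $k\ge1$ and all $n\ge n_0(k,\lambda)$ there are two $k$-wise independent samples for which*

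$$Pr\{n^{1/2}D_n\le\lambda\}-K_n(\lambda)$$

*is respectively at least $c(\lambda)k^{-1/2}$ and at most $-c(\lambda)k^{-1/2}$.*

We first show that the event in question is poorly approximated by polynomials, and then use duality.[9]

Let $Z$ be standard normal with density $\varphi$. Let $\chi$ be the indicator of an interval $[\alpha,\beta]$ which contains $[-\lambda,\lambda]$ and lies in $[-2\lambda,2\lambda]$. Choose $\omega$ between $4k^{1/2}$ and $4k^{1/2}+\pi/\lambda$ with $e^{i\omega(\beta-\alpha)}=-1$. Two integrations by parts give

$$|E\{\chi(Z)e^{i\omega Z}\}|\ge2\varphi(2\lambda)/\omega-C/\omega^2 .$$

Let $p$ be a polynomial of degree at most $k$ with $E|\chi(Z)-p(Z)|\le1$. The hypercontractive inequality[10] $E\{p^4\}^{1/4}\le3^{k/2}E\{p^2\}^{1/2}$ and Hölder's inequality give $E\{p^2\}^{1/2}\le3^kE|p|\le2\cdot3^k$. The Hermite expansion of $e^{i\omega Z}$, cut off at degree $k$, has squared norm

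$$e^{-\omega^2}\sum_{j\le k}\omega^{2j}/j!\le2^ke^{-\omega^2/2}.$$

Hence $|E\{p(Z)e^{i\omega Z}\}|\le2e^{-2k}$. Comparing the two estimates, we have for every $p$ of degree at most $k$

$$E|\chi(Z)-p(Z)|\ge c'(\lambda)k^{-1/2}.\tag{4.1}$$

This follows first for $k\ge k_0(\lambda)$, and then for all $k$ because the best error is non-increasing in $k$.

Now write $x(t)=Z\min(t,1-t)+x'(t)$, where $Z=2x(\frac12)$ is independent of $x'$. With positive probability $\|x'\|\le\lambda/2$. The values of $Z$ for which $\|x\|\le\lambda$ then form an interval of the above kind. Conditioning on $x'$, we find a $c(\lambda)>0$ such that

$$E|1_{\{\|x\|\le\lambda\}}-p(x)|\ge4\eta,\qquad \eta=c(\lambda)k^{-1/2},\tag{4.2}$$

for every polynomial $p$ of degree at most $k$ in finitely many values of $x$.

Let $g(f)$ be the indicator of $\max_a|f(a/m)|\le\lambda$, with $m\ge2$ so large that $E\{g(x)\}-Pr\{\|x\|\le\lambda\}\le\eta$. Let $\mathcal P$ be the space of polynomials of degree at most $k$ in the values $f(a/m)$, $0<a<m$, and put

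$$e_n=\min_{p\in\mathcal P}E|g(y_n)-p(y_n)|.$$

The values of $y_n$ converge in distribution and have bounded moments. Therefore $E|p(y_n)|$ and $E|g(y_n)-p(y_n)|$ converge to their values for $x$, uniformly on bounded subsets of $\mathcal P$. Since $E|p(x)|$ is a norm on this finite dimensional space, the minimizers remain bounded. By (4.2), $\liminf e_n\ge3\eta$.

By $L^1$ duality on the finite set of possible cell counts, there is a function $u$ of the counts such that

$$|u|\le1,\qquad E\{u\,p(y_n)\}=0\quad(p\in\mathcal P),\qquad E\{u\,g(y_n)\}=e_n .$$

Multiply the multinomial probabilities by $1\pm u$. By section 2(b) the resulting samples are $k$-wise independent. For them the difference in the theorem is $\pm E\{u1_{\{\|y_n\|\le\lambda\}}\}$, and

$$E\{u1_{\{\|y_n\|\le\lambda\}}\}\ge e_n-[E\{g(y_n)\}-K_n(\lambda)].$$

By the central limit theorem and Kolmogorov's theorem, the right side has lower limit at least $2\eta$. This proves Theorem 2.

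[9] The duality between limited independence and polynomial approximation appears in Bazzi, *SIAM J. Comput.*, Vol. 38 (2009), and in the paper of note 3. For one dimensional estimates like (4.1), cf. Ganzburg, *J. Approx. Theory*, Vol. 119 (2002).

[10] S. Janson, *Gaussian Hilbert Spaces*, Cambridge, 1997, Chapter 5.

**5. Independence in pairs and in triples.**

THEOREM 3. *Every pairwise independent sample satisfies*

$$E\{nD_n^2\}^{1/2}\le\frac{\log n}{2\pi}+C.\tag{5.1}$$

*For every $n$ there is a 3-wise independent sample with*

$$n^{1/2}D_n\ge\frac{\log n}{2\pi}-R,\qquad E\{R^2\}\le C.\tag{5.2}$$

Both statements come from the real even function

$$G(a)=\frac1m\sum_{r=1}^{m-1}\frac{e^{2\pi ira/m}}{2\sin(\pi r/m)}\tag{5.3}$$

on the integers modulo $m$, for which $G(0)=\pi^{-1}\log m+O(1)$.

To prove (5.1), take $m=\lceil n^{1/2}\rceil$. By (2.1), $\|x_n\|\le1+\max_a|x_n(a/m)|$. Put $X_r=\sum_{a=1}^mx_n(a/m)e^{-2\pi ira/m}$. If $x_j$ lies in cell $A_j$, summation by parts gives

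$$(1-e^{-2\pi ir/m})X_r=n^{-1/2}\sum_je^{-2\pi irA_j/m},\qquad0<r<m.$$

The right side has mean square modulus $1$. Also $X_0/m$ has mean square at most $1/4$, and $\max_a|x_n(a/m)|\le m^{-1}\sum_r|X_r|$. Thus $E\{\|x_n\|^2\}^{1/2}\le G(0)+3/2$, which is (5.1).

For the converse, let $\Gamma_m$ be the $m\times m$ matrix with entries $\delta_{ab}/m-1/m^2$. It is the covariance matrix of a single multinomial trial.

LEMMA 4. *Let $m\ge3$ be an integer and let $v\ge m$ be real. There are a random integer vector $Z=(Z_1,\dots,Z_m)$ and a random index $U$ such that $Z$ is distributed like $-Z$, has sum $0$ and covariance matrix $v\Gamma_m$, and*

$$|Z_a|\le v^{1/2}+Cm^{1/2},\qquad|Z_1+\dots+Z_U|\ge\pi^{-1}(v-m)^{1/2}\log m-v^{1/2}R .$$

The third moments of $Z$ vanish, whereas the multinomial ones do not. We supply them by placing a few observations in clusters, which uses little of the variance. We may suppose $n$ large. Let

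$$m=\lfloor n^{1/2}/2\rfloor,\qquad h=\lceil\log n\rceil,$$

and let $s$ be the largest multiple of $m$ with $sh^3\le n$. Take $(Z,U)$ from Lemma 4 with $v=s(h^3-h^2)$. Independently of it and of each other, let $M$ and $M'$ be multinomial on the $m$ cells, with $s$ and $n-sh^3$ trials. Put

$$N_a=\frac{s(h^3-h)}m+Z_a+hM_a+M'_a .$$

These are integers with sum $n$ and means $n/m$. They are non-negative, since the first term is asymptotic to $2n^{1/2}$ and $|Z_a|\le(1+o(1))n^{1/2}$. Their second and third cumulants are those of a single trial multiplied respectively by

$$v+h^2s+(n-sh^3)=n,\qquad0+h^3s+(n-sh^3)=n .$$

By section 2(b) they are the counts of a 3-wise independent sample.

The contribution of $hM+M'$ to $x_n(U/m)$ has mean square at most $1$. Therefore

$$|x_n(U/m)|\ge\pi^{-1}\Big(\frac{v-m}n\Big)^{1/2}\log m-R .$$

Since $(v-m)/n=1-O(1/\log n)$, this proves (5.2).

**6. A stationary counterexample to the substitution principle.**

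THEOREM 4. *There is a strictly stationary, ergodic, 3-wise independent sequence of uniform variables for which the finite dimensional distributions of $x_n(t)$ converge to those of $x(t)$, while for every $n$*

$$n^{1/2}D_n\ge c\log n-R,\qquad E\{R^2\}\le C.$$

The sequence will be obtained by ranking the integers through repeated random merging.

*The merging rule.* For $N=2,4,8,\dots$ we construct signs $\sigma_1,\dots,\sigma_N$ with sum $0$, together with a random multiple $\tau$ of $1/N$ in $[0,1]$. Writing $S(r)=\sigma_1+\dots+\sigma_r$, we require:

(a) any three or fewer signs are distributed as in a uniformly random arrangement of $N/2$ plus and $N/2$ minus signs, so that in particular $E\{[S(r)-S(r')]^2\}\le|r-r'|$;

(b) $|S(r)|\le CN^{3/4}$ always;

(c) the finite dimensional distributions of $N^{-1/2}S(\lfloor Nt\rfloor)$ converge to those of $x(t)$;

(d) $N^{-1/2}|S(N\tau)|\ge c\log N-R$.

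For bounded $N$ the uniformly random arrangement will do. For large $N$, let $m$ be the largest power of $2$ with $16m^4\le N$, and put

$$b=N/m^2\ge4N^{1/2},\qquad v=\frac{N^2}{4(N-1)} .$$

Divide the $N$ places into $m$ consecutive groups, each made of $m$ consecutive runs of length $b$.

Let $T\in\mathbb Z^m$ be the sum of $b/4$ independent vectors. Each of these is, with probability $2v/N$, the difference of two independent uniformly chosen coordinate vectors, and is otherwise $0$. Then $T$ has covariance matrix $vm^{-2}\Gamma_m$. Take $(Z,U)$ from Lemma 4 and $A$ uniform on $1,\dots,m$, with $T$, $(Z,U)$ and $A$ independent. Put

$$H_{ga}=T_g+1_{\{g=A\}}Z_a .$$

This array is symmetric in distribution, has sum $0$, and satisfies $|H_{ga}|\le b/2$. Its covariance matrix is $v\Gamma_{m^2}$. In run $a$ of group $g$ place $b/2+H_{ga}$ plus signs and $b/2-H_{ga}$ minus signs, in uniformly random order, independently for different runs.

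For distinct places, in different runs and in the same run respectively, $E\{\sigma_i\sigma_j\}$ equals

$$-\frac{4v}{m^4b^2}=-\frac1{N-1},\qquad\frac{4v(m^{-2}-m^{-4})-b}{b(b-1)}=-\frac1{N-1}.$$

Products of one or three signs have mean $0$ by symmetry. This proves (a).

At the end of group $g$ we have $S=2m(T_1+\dots+T_g)$, which is at most $N/(2m)$ in modulus. A group has length $N/m$, so (b) follows.

At the ends of groups, $N^{-1/2}S$ is a sum of independent terms bounded by $2mN^{-1/2}\to0$, with covariances given by (a). Moving $t$ to the end of its group makes a change of mean square at most $1/m$. The central limit theorem gives (c).

Finally let $N\tau$ be the end of run $U$ of group $A$. Then

$$S(N\tau)=2m\sum_{g<A}T_g+2UT_A+2(Z_1+\dots+Z_U).$$

The first two terms have mean square $O(N)$, and (d) follows from Lemma 4.

*The sequence.* Choose uniformly distributed residues $\omega_l$ modulo $2^l$, $l\ge0$, each the reduction of the next. A *block* of level $l$ is a set of $2^l$ consecutive integers whose first member is congruent to $\omega_l$. With probability 1 every finite set lies in a block. Except in discussing stationarity and ergodicity, we condition on the $\omega_l$; the estimates do not depend on them.

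Give each block $B$ of positive level an independent copy $(\sigma^B,\tau_B)$ of the construction above, with $N=|B|$ and partial sums $S_B$. Rank the members of $B$ by merging the rankings of its halves. Rank $r$ goes to the lowest unused member of the left half if $\sigma^B_r=1$, and to that of the right half otherwise.

The member of rank $r$ in $B$ has rank $[r\pm S_B(r)]/2$ in its half. By (b), its relative rank $r/|B|$ differs from its relative rank in the half by at most $C|B|^{-1/4}$. Hence the relative rank $x_j^{(l)}$ of $j$ in its block of level $l$ converges, uniformly in $j$, to a limit $x_j$.

The sequence $\{x_j\}$ is stationary, since the distribution of the construction is invariant under translation. For fixed $l$, the sequence $\{x_j^{(l)}\}$ consists of independent identically distributed blocks. So the averages along it of a continuous function of finitely many coordinates converge almost surely to a constant, which does not depend on $\omega_l$. Uniform convergence carries this property over to $\{x_j\}$, which is therefore ergodic.

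Any three or fewer given ranks in a block are held by a uniformly distributed ordered set of distinct members. This follows by induction on the level. By (a) the holders are allotted to the two halves with the correct probabilities, and given $\sigma^B$ the induction hypothesis applies independently in each half. Equivalently, three given members have uniformly distributed distinct ranks. Letting $l\to\infty$, we see that the $x_j$ are uniform and 3-wise independent. In particular they are almost surely distinct, and their order in each block is the order of the ranks.

*The empirical process.* Let $\nu_B(t)$ count the $j\in B$ with $x_j\le t$. The value attached to rank $r$ in $B$ is determined by the signs of the blocks strictly containing $B$. Thus $\nu_B$ depends only on those signs. Let $h_B$ be $1$ on the left half of $B$, $-1$ on the right half, and $0$ elsewhere. Then

$$W_B(t):=|B|^{-1/2}\sum_jh_B(j)1_{\{x_j\le t\}}=|B|^{-1/2}S_B(\nu_B(t)).$$

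Expand the indicator of $\{1,\dots,n\}$ in the Haar basis of a large block $B^*$ containing it, and let $B^*$ increase. The constant term contributes $n^{1/2}[\nu_{B^*}(t)/|B^*|-t]$ to $x_n(t)$, and this tends to $0$ uniformly. We obtain

$$x_n(t)=\sum_B\gamma_BW_B(t),\qquad\gamma_B=(n|B|)^{-1/2}\sum_{j=1}^nh_B(j),\qquad\sum_B\gamma_B^2=1.\tag{6.1}$$

At each level at most two coefficients differ from $0$, and

$$|\gamma_B|\le\min(|B|/n,\;n/|B|)^{1/2},\qquad\text{so that}\qquad\sum_B|\gamma_B|\le C.\tag{6.2}$$

Fix $t$. By (a) and the independence of $\nu_B$ and $\sigma^B$, replacing $W_B(t)$ by $|B|^{-1/2}S_B(\lfloor|B|t\rfloor)$ makes an error of mean square at most

$$|B|^{-1}E\big|\nu_B(t)-\lfloor|B|t\rfloor\big|\le2|B|^{-1/2}.$$

By (6.2) the resulting error in (6.1) has root mean square $O(n^{-1/4})$. The new terms are mutually independent. For fixed $\kappa>1$, those with $|B|/n$ outside $[1/\kappa,\kappa]$ contribute $O(1/\kappa)$ in mean square. The others are bounded in number, and (c) applies to each. Letting $n$ and then $\kappa$ become infinite, and using $\sum\gamma_B^2=1$, we obtain the convergence of the finite dimensional distributions.

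On the other hand, (6.1) and (6.2) show that some block $B_0$ has $|\gamma_{B_0}|\ge c$, and hence $|B_0|\ge c^2n$. Evaluate (6.1) at $\tau=\tau_{B_0}$. For $B\ne B_0$ the signs $\sigma^B$ are independent of the pair $(\tau,\nu_B)$, so $E\{W_B(\tau)^2\}\le1$ by (a). Also $\tau$ is independent of $\nu_{B_0}$, so $\nu_{B_0}(\tau)-|B_0|\tau$ has mean square at most $|B_0|$. As $S_{B_0}$ has unit steps, (d) gives $|W_{B_0}(\tau)|\ge c\log|B_0|-R$. By (6.2), $|x_n(\tau)|\ge c\log n-R$, and Theorem 4 is proved.

Smirnov's theorem fails as well, for samples of equal size from two independent copies of this sequence, since the second empirical process has mean square at most $1/4$ at $\tau$.

No example like that of Theorem 4 exists for $k=4$, by the standard tightness argument.[11] In that case $E\{[x_n(t)-x_n(s)]^4\}\le4(t-s)^2$ for $t-s\ge1/n$. The polygons interpolating $x_n$ at the multiples of $1/n$ are therefore tight. By (2.1), convergence of the finite dimensional distributions then implies Kolmogorov's limit law.

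[11] Cf. N. N. Chentsov, *Theory Probab. Appl.*, Vol. 1 (1956), pp. 140–144.

## APPENDIX

**7. Moments and bandwidth.** Let $S$ be a sum of independent variables with mean $0$, each bounded in modulus by $1$, and let its variance be at most $\mu$. Then $E\{\cosh\theta S\}\le e^{\mu\theta^2}$ for $|\theta|\le1$. Taking $\theta^2=p/(\mu+p)$, we get for every positive integer $p$

$$E\{S^{2p}\}\le(2p)!\,\theta^{-2p}e^p\le[4ep(\mu+p)]^p.\tag{7.1}$$

For $f=y_n$ this applies to $n^{1/2}\delta_jz_I$, which is the centered count in $I$. It applies also to $2n^{1/2}d_I$, which is the difference of the counts in the two halves of $I$. In both cases $\mu=n|I|$.

To prove Lemma 1, first let $t\in I$ be a multiple of $2^{-L}$. Successive bisection shows that $f(t)$ differs from the chord over $I$ by at most

$$\sum_{l=0}^{L-j-1}\ \max_{I'\subset I,\ \text{rank }j+l}|d_{I'}|\le\delta_jQ_I^{1/10}\sum_{l\ge0}2^{-l/10}.$$

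The chord differs from $f(s_I)$ by at most $\delta_j|z_I|$. By (2.1), passing to other $t$ adds at most $n^{-1/2}\le\delta_j$. This gives (3.1).

Every interval occurring in $Q_I$ has length at least $1/n$. So by (7.1) with $p=10$, the root mean squares of $z_I^{10}$ and $(d_{I'}/\delta_j)^{10}$ are at most $C$ and $C2^{-5l}$. Summation gives $E\{Q_I^2\}\le C$.

Under $E_j$, the interval $I$ contains $\rho n2^{-j}$ independent uniform points, where

$$\rho=1+z_I/(n^{1/2}\delta_j)\le1+|z_I| .$$

Applying (7.1) conditionally, with $p=5$ and $\mu=\rho n2^{-j-l}$, we find

$$E_j\{(d_{I'}/\delta_j)^{10}\}\le C(1+|z_I|^5)2^{-5l}.\tag{7.2}$$

Summation gives the rest of (3.2).

The values of $z$ for the two halves of $I$ are $2^{-1/2}z_I\pm2^{1/2}d_I/\delta_j$. Use $(x+y)^{10}\le\frac32x^{10}+Cy^{10}$, and (7.2) with $l=0$. The left side of (3.3) is then at most $\frac3{32}z_I^{10}+C(1+|z_I|^5)$, which proves (3.3).

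To prove Lemma 2, put $q=\lfloor k/2\rfloor$, and let $l_0$ be the least integer with $2^{l_0}\ge(n/q)^{1/2}$. By (2.1) and bisection,

$$\|x_n\|\le q^{1/2}+\sum_{l<l_0}\ \max_{\text{rank }I=l}|d_I| .$$

For these ranks $n2^{-l}\ge q$. Hence (7.1) and section 2(a) give $E\{d_I^{2q}\}\le(Cq2^{-l})^q$. Therefore

$$E\{\|x_n\|^{2q}\}^{1/(2q)}\le Cq^{1/2}\sum_{l\ge0}2^{l/(2q)-l/2}\le Cq^{1/2},\tag{7.3}$$

and the same holds for $y_n$.

Let $\Phi$ have bandwidth $\Omega$. The function $s\mapsto\Phi(sf)$ is entire of exponential type at most $\Omega\|f\|$, and is bounded by $1$ on the real axis. By Bernstein's inequality its $q$th derivative is bounded there by $(\Omega\|f\|)^q$. So if $P$ is the Taylor polynomial of $\Phi$ at the origin of degree $q-1$,

$$|\Phi(f)-P(f)|\le(\Omega\|f\|)^q/q! .$$

The polynomials $PQ$ and $Q^2$ have degree at most $k$, and so have the same expectations for $x_n$ and $y_n$. For either process, Schwarz's inequality and (7.3) give

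$$E|(\Phi-P)Q|\le(C\Omega q^{-1/2})^qE\{Q(y_n)^2\}^{1/2}.$$

If $\Omega=c_0k^{1/2}$ with $c_0$ small, the first factor is at most $2^{-q}$. This proves Lemma 2.

**8. The independent sample near its maximum.** We prove Lemma 3. On the event described there, one can choose a half of $[0,1]$ and a sign so that more than $M/4$ intervals of rank $j$ contain a point of that half where $\pm y_n>\lambda-u$. Reflecting the sample about $\frac12$ changes $y_n(t)$ to $-y_n(1-t)$, except at the jumps, and these are almost surely not dyadic. It is therefore enough to treat $[0,\frac12]$ and $f=\pm y_n$ with a fixed sign.

Define

$$T_1=\inf\{t\ge0:f(t)\ge\lambda-u\},\qquad T_{i+1}=\inf\{t\ge T_i+u^2:f(t)\ge\lambda-u\}.$$

By right continuity $f(T_i)\ge\lambda-u$ when $T_i$ is finite. The intervals $[T_i,T_i+u^2)$ cover the set where $f>\lambda-u$, and each meets at most $3a^2$ intervals of rank $j$. Our event thus implies

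$$T_r\le\tfrac12,\qquad f\le\lambda+u\ \text{ on }[0,\tfrac34],\qquad\text{where }r=\lfloor M/(12a^2)\rfloor+1.\tag{8.1}$$

Let $\Pi$ be a Poisson process of rate $n$. Conditioning on $\Pi(1)=n$ shows that on $[0,\frac34]$ the distribution of $\nu_n$ has a density, relative to that of $\Pi$, of at most

$$\max_iPr\{\Pi(\tfrac14)=i\}\big/Pr\{\Pi(1)=n\}\le C .$$

At the cost of this factor we may take $f(t)=\pm n^{-1/2}[\Pi(t)-nt]$, which has stationary independent increments.

On (8.1), $f$ rises by at most $2u$ over each of the intervals $[T_i,T_i+u^2]$, $i<r$. It also stays at or below $f(T_r)+2u$ throughout $[T_r,T_r+\frac14]$. By the strong Markov property, the probability of (8.1) is at most

$$Pr\{f(u^2)\le2u\}^{r-1}\;Pr\{f\le2u\text{ on }[0,\tfrac14]\}.$$

Since $nu^2\ge C_0$, the central limit theorem gives $Pr\{f(u^2)\le2u\}\le1-c$ when $C_0$ is large.

It remains to bound the last factor by $Cu$, and we may suppose $u\le1$. Let $T$ be the exit time of $f$ from $[-1,2u]$. The jumps of $f$ have size $n^{-1/2}\le u$, and both $f(t)$ and $f(t)^2-t$ are martingales. By optional stopping, the exit is downward with probability at most $3u$, and

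$$E\{T\}=E\{f(T)^2\}\le12u+9u^2\le21u .$$

The last factor is therefore at most $3u+Pr\{T\ge\frac14\}\le87u$. This proves Lemma 3.

**9. An integer vector with a logarithmic peak.** We prove Lemma 4. Indices are taken modulo $m$, and $U$ is uniform on $1,\dots,m$. With $G$ as in (5.3), put $g(a)=G(a)-G(a-1)$. The sum $\sum_ag(a)e^{-2\pi ira/m}$ vanishes for $r=0$ and has modulus $1$ for the other $r$. Fourier inversion and Parseval's identity give

$$|g|\le1,\qquad E\{g(a-U)g(b-U)\}=(\Gamma_m)_{ab},\qquad E\{G(U)^2\}=\sum_{r=1}^{m-1}\frac1{4m^2\sin^2(\pi r/m)}\le C.$$

Given $U$, round the numbers $(v-m)^{1/2}G(a-U)$ to neighboring integers $Y_a$, independently and without bias. After averaging over $U$, the rounding errors have a common variance $s\le\frac14$. Let $Z'$ have components $\pm(Y_a-Y_{a-1})$, with a single independent fair sign. If $e_a$ denotes the $a$th coordinate vector, the covariance matrix of $Z'$ is

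$$(v-m)\Gamma_m+s\sum_a(e_a-e_{a+1})(e_a-e_{a+1})^{\mathsf T}.$$

Let $A,B,A',B'$ be uniform indices. Let $\xi$ and $\eta$ take the values $0$ and $\lceil m^{1/2}\rceil$, with

$$E\{\xi^2\}=sm/2,\qquad E\{\eta^2\}=(1-4s)m/2 .$$

Take these six variables independent of each other and of all the preceding ones, and set

$$Z=Z'+\xi(e_A+e_{A+1}-e_B-e_{B+1})+\eta(e_{A'}-e_{B'}).$$

The second term has covariance matrix

$$s\sum_a(e_a+e_{a+1})(e_a+e_{a+1})^{\mathsf T}-\frac{4s}m\mathbf 1\mathbf 1^{\mathsf T},$$

which combines with the contribution of the rounding errors to give $4sm\Gamma_m$. The third term has covariance matrix $(1-4s)m\Gamma_m$. The total is $v\Gamma_m$.

The vector $Z$ has integer components, is symmetric in distribution, has sum $0$, and satisfies $|Z_a|\le v^{1/2}+Cm^{1/2}$. Finally,

$$|Z_1+\dots+Z_U|\ge(v-m)^{1/2}\big[G(0)-|G(U)|\big]-Cm^{1/2}.$$

Since $G(0)=\pi^{-1}\log m+O(1)$, $E\{G(U)^2\}\le C$ and $m\le v$, this proves Lemma 4.
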